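# Estimation Range and Recurrent Peaking of the Funnel-Precompensated Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The funnel-precompensated disturbance observer (DOB) of Kim and Berger confines a residual. We ask when its output also estimates the disturbance, for minimum-phase single-input single-output linear plants of relative degree $r\ge2$. Confinement and boundedness hold for every positive ratio $\kappa$ of plant gain to design gain. Let the final pre-compensator radii be proportional to a small $\delta$, and the final terminal radius at most $\delta$. If $\kappa<1+\sec^r(\pi/r)$, a bounded Lipschitz disturbance whose filtered value stays away from zero is estimated with asymptotic error $O(\delta)$. Above this threshold, the conclusion fails for suitable radii and almost every initial state. For every $\kappa$, a continuous periodic disturbance whose filtered value has a simple zero eventually produces, in every period, an input peak of exact order $\delta^{3/2-r}$. Below the threshold, a sufficiently large constant bias removes these recurrent peaks for Lipschitz disturbances.

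## I. Introduction

A disturbance observer (DOB) adds an estimate of the matched disturbance, with reversed sign, to a nominal control input. Its conventional form uses a fast $Q$-filter, whose tolerance to gain uncertainty is decided by a fast characteristic polynomial [2]. To reduce peaking, Kim and Berger [1] replace that filter by a cascade of funnel pre-compensators (FPCs) and a terminal funnel law.

The FPC is due to Berger and Reis [3], and the terminal law to Berger, Ilchmann, and Ryan [4]. Lanza [5] treats FPC cascades of arbitrary relative degree under a gain-mismatch condition, which [1] inherits. For $r\ge3$, that condition forces the ratio $\kappa$ of plant gain to design gain to satisfy $|\kappa-1|<1/(2^r-1)$. Input-filter controllers [6], [7] need no such condition, but have a different architecture. These funnel results concern confinement and boundedness. The estimation bound in [1] applies only after a low-pass filter of relative degree at least $r$.

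We examine the unfiltered estimate, which is the signal applied to the plant. Its behavior in narrow funnels is governed by two cyclic feedback systems.

- The first cycle has $r-1$ stages. It shows that the unmodified controller needs no mismatch condition for confinement (Theorem 1).
- The second cycle has $r$ stages, the last being the terminal law. For Lipschitz disturbances whose filtered value avoids zero, it yields the threshold $1+\sec^r(\pi/r)$ (Theorem 2). The threshold is exact when the radii may be chosen freely (Theorem 3).
- At a simple zero of the filtered disturbance, the FPC errors cross their funnels and strike the opposite boundaries. For periodic disturbances this produces recurrent peaks of order $\delta^{3/2-r}$ (Theorem 4), which open-funnel initialization does not prevent.

The coupling between the first and last FPC gains was observed in [5]. Our treatment of it adapts the face-by-face estimates used for oblique reflection in an orthant [8]. We also use the diagonal-stability form of the secant criterion [9] and a quadratic cone argument of the kind used in dominance analysis [10].

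*Notation:* $D=\mathrm d/\mathrm dt$, $\mathbf 1$ is the vector of ones, $\mathbf e_1$ is the first unit vector, and $\|\cdot\|$ is the supremum norm. As in [1], $\Phi_k$ consists of the $C^k$ functions $\varphi\ge0$ on $[0,\infty)$ that are bounded with their first $k$ derivatives, are positive for $t>0$, and have positive lower limit at infinity. Set $\sigma(q):=q/(1-q^2)$ on $(-1,1)$, so $\sigma'\ge1$. Positive constants $c,C$ may change from line to line.

## II. Problem Formulation

Consider
$$y=P(u+d),\qquad u=u_c+v,\qquad u_c=K_c(w-y),\qquad \hat d_F:=-v,$$
with bounded reference $w$ and bounded disturbance $d$.

**Assumption 1.** The plant $P$ and its nominal model $P_n=B_n/A_n$ are minimum phase, with the same relative degree $r\ge2$ and positive high-frequency gains. The proper controller $K_c$ internally stabilizes $P_n$.

Let $\gamma$ be the high-frequency gain of $P$. The residual is $e_F=(A_n/\Lambda)y-(B_n/\Lambda)u_c$, where $A_n$ and $\Lambda$ are monic of equal degree and $\Lambda$ is Hurwitz. By [1, Lemma 1], zero initial states give
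$$e_F=G(v+\bar d),\qquad \bar d=d+\Delta w.$$
Here $\Delta$ is stable and proper, and $G$ is minimum phase with relative degree $r$ and high-frequency gain $\gamma$. Thus $\bar d$ is the signal to be estimated. It equals $d$ if $w=0$ or $P=P_n$.

We use the Byrnes–Isidori form of $G$,
$$\pi_0(D)e_F=\gamma(v+\bar d)+C_0\chi,\qquad \dot\chi=A_0\chi+B_0e_F,\tag{1}$$
where $\pi_0$ is monic of degree $r$ and $A_0$ is Hurwitz. Its initial state need not be zero.

Set $m:=r-1$, $\xi_{0,1}:=e_F$, and $\xi_{i,r+1}:=\tilde\gamma v$. For $1\le i\le m$ and $1\le j\le r$, the cascade is
$$
\begin{gathered}
e_i:=\xi_{i-1,1}-\xi_{i,1},\qquad h_i:=\frac1{1-\varphi_i^2e_i^2},\qquad \lambda_i:=h_ie_i,\\
\dot\xi_{i,j}=\xi_{i,j+1}+a_je_i+p_j\lambda_i.
\end{gathered}\tag{2}
$$
With $z:=\xi_{m,1}$ and $\mathcal R_0:=0$, the terminal law is
$$\mathcal R_k:=\phi z^{(k-1)}+\sigma(\mathcal R_{k-1})\quad(1\le k\le r),\qquad \omega:=\mathcal R_r,\qquad \hat d_F=\sigma(\omega).\tag{3}$$
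The derivatives in (3) are explicit functions of $e_F$, the FPC states, and derivatives of the $\varphi_i$ of order less than $m$ [3], [5]. A state is *admissible* if $\varphi_i|e_i|<1$ and $|\mathcal R_k|<1$ for all $i,k$. On the admissible domain, (1)–(3) has unique maximal solutions.

Define $a(s):=\sum_j a_js^{r-j}$ and $p(s):=\sum_j p_js^{r-j}$.

**Assumption 2.** The polynomial $p$ is Hurwitz with $p_1=1$. Moreover, $\tilde\gamma>0$, $\varphi_i\in\Phi_r$, and $\phi\in\Phi_1$.

**Remark 1 (The original design).** The design in [1] satisfies Assumption 2. There, $A_f$ is the companion matrix with first column $-(a_j)$, and $X_f\succ0$ satisfies $A_f^\top X_f+X_fA_f\prec0$. The vector $\mathbf p=(p_j)$ has $p_1=1$ and $X_f\mathbf p\in\mathbb R\mathbf e_1$. If $p(s_0)=0$, set $x_1=0$ and $x_{j+1}=s_0x_j+p_j$. Then $x\ne0$ and $s_0x=A_fx-\mathbf p$. Since $x^*X_f\mathbf p=0$, the Lyapunov inequality gives $\operatorname{Re}s_0<0$.

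Put $\kappa:=\gamma/\tilde\gamma$. The *filtered disturbance* $F$ and the filtered estimate $f$ are defined by
$$p(D)F=\tilde\gamma\bar d,\qquad p(D)f=\tilde\gamma\hat d_F.\tag{4}$$
Their initial values do not affect the results.

## III. Cyclic Structure and Confinement

For $k\ge1$, define the $k\times k$ matrix $J_k(\kappa)$ by
$$(J_k(\kappa)x)_1=x_1+(\kappa-1)x_k,\qquad (J_k(\kappa)x)_i=x_i-x_{i-1}\quad(2\le i\le k).$$
Its determinant is $\kappa$ and its proper principal minors equal one. Hence it is a P-matrix, meaning that all principal minors are positive. Write $J_k:=J_k(\kappa)$.

Successive differentiation of (2) shows that $e_i,\lambda_i\in C^m$ and
$$\xi_{i,1}^{(r)}=\tilde\gamma v+\zeta_i,\qquad \zeta_i:=a(D)e_i+p(D)\lambda_i.\tag{5}$$

**Lemma 1 (Terminal coordinates).** Let a solution exist on $[0,T)$, and let $0<t_0<T$. On $[t_0,T)$, the signals $z,\dots,z^{(m)}$ are bounded, as are $\sigma(\mathcal R_k)$ and $D\sigma(\mathcal R_k)$ for $k\le m$. Moreover,
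$$\dot\omega=\phi\,(\zeta_m-\tilde\gamma\sigma(\omega))+\text{a bounded term}.\tag{6}$$

*Proof.* Differentiating (3) gives
$$\dot{\mathcal R}_k=\phi z^{(k)}+(\dot\phi/\phi)\big(\mathcal R_k-\sigma(\mathcal R_{k-1})\big)+D\sigma(\mathcal R_{k-1}).\tag{7}$$
For $k\le m$, we have $\phi z^{(k)}=\mathcal R_{k+1}-\sigma(\mathcal R_k)$. If the bounds hold for $k-1$, then $\dot{\mathcal R}_k+\sigma(\mathcal R_k)$ is bounded. Thus $|\mathcal R_k|$ decreases whenever $|\sigma(\mathcal R_k)|$ exceeds a fixed level. This bounds $\sigma(\mathcal R_k)$, and then its derivative. Equation (3) bounds the derivatives of $z$, while (5) and (7) give (6). ∎

A *filter term* is the output, from some initial state, of a fixed stable proper linear system driven by $(e,z)$. The symbol $\ell$ denotes such a term and may change between occurrences.

**Lemma 2 (First cycle).** Every solution satisfies
$$\dot e=-J_m(1)\lambda+\big(\kappa F+(1-\kappa)f\big)\mathbf e_1+\ell,\qquad f=\lambda_m-\dot z+\ell.\tag{8}$$
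Consequently,
$$\dot e=-J_m\lambda+\kappa F\mathbf e_1+b,\qquad b=(\kappa-1)\dot z\,\mathbf e_1+\ell.\tag{9}$$

*Proof.* Equations (1), (4), and (5) give
$$
\begin{aligned}
p(D)(\dot\xi_{i,1}-\lambda_i+f)&=(Dp(D)-D^r)\xi_{i,1}+a(D)e_i,\\
p(D)(\dot e_F-\kappa(F-f))&=(Dp(D)-\pi_0(D))e_F+C_0\chi.
\end{aligned}
$$
The operators on the right have order at most $m=\deg p$. Both $\xi_{i,1}$ and $e_F$ are linear combinations of $z,e_1,\dots,e_m$. Hence
$$\dot\xi_{i,1}=\lambda_i-f+\ell,\qquad \dot e_F=\kappa(F-f)+\ell.$$
Taking differences proves (8), and eliminating $f$ proves (9). ∎

**Lemma 3 (Barrier estimate).** Let $J$ be an $m\times m$ P-matrix and $\varrho\ge1$. Suppose that $e,\psi$ are locally absolutely continuous on $[t_0,T)$, with
$$\delta/\varrho\le\psi_i\le\delta,\qquad |e_i|<\psi_i,\qquad \lambda_i=\frac{e_i}{1-e_i^2/\psi_i^2}.$$
If $|\dot e+J\lambda|+|\dot\psi|\le B$ almost everywhere, then
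$$|\lambda(t)|\le C\big(B+\delta+\delta/\sqrt{t-t_0}\big),\qquad t_0<t<T,$$
where $C$ depends only on $J$ and $\varrho$.

*Proof.* Put $g_i:=\psi_i-|e_i|$. Then $|\lambda_i|\le\delta^2/(2g_i)$. If $g_i\le\psi_i/2$, then also $|\lambda_i|\ge\delta^2/(3\varrho^2g_i)$.

For every P-matrix $A$ there is an entrywise positive vector $\alpha$ such that $A\alpha$ is entrywise positive [11]. Transposes, principal submatrices, and sign similarities of P-matrices are P-matrices. Thus, for each nonempty $S\subseteq\{1,\dots,m\}$ and each $\varsigma\in\{\pm1\}^S$, there are weights $\alpha_i\ge1$ with
$$\sum_{i\in S}\alpha_i\varsigma_iJ_{ij}\varsigma_j\ge1\qquad(j\in S).$$
Let $\bar\alpha$ bound all these weights. For $0<\theta\le1/(2\bar\alpha)$, define
$$U_{S,\varsigma}:=\theta^{|S|}\sum_{i\in S}\alpha_i(\psi_i-\varsigma_ie_i),\qquad U:=\min_{S,\varsigma}U_{S,\varsigma}.$$
In particular, $U\le\bar\alpha\min_ig_i$.

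Suppose that $U\le\theta^m\delta/(2\varrho)$ and that $(S,\varsigma)$ attains the minimum. Then $\varsigma_ie_i=|e_i|$ and $g_i\le\psi_i/2$ for $i\in S$. Put $g:=\sum_{i\in S}g_i$. For $j\notin S$, comparison with $S\cup\{j\}$ gives
$$\theta^{|S|}g\le U\le\theta^{|S|+1}\bar\alpha(g+g_j).$$
Hence $g_j\ge g/(2\theta\bar\alpha)$ and $|\lambda_j|\le\theta\bar\alpha\delta^2/g$. It follows that
$$\theta^{-|S|}\dot U_{S,\varsigma}\ge\Big(\frac1{3\varrho^2}-C\theta\Big)\frac{\delta^2}{g}-CB,$$
with $C$ independent of $\theta$. Fix $\theta$ so that the bracket is positive.

Almost everywhere, $\dot U$ equals the derivative of a minimizing function. Since $g\le\theta^{-m}U$, we obtain $D(U^2)\ge c\delta^2$ whenever $U\le U_*:=c\delta^2/(B+\delta)$, for a sufficiently small $c$. Therefore
$$U(t)^2\ge\min\{U_*^2,\ c\delta^2(t-t_0)\}.$$
The bound $|\lambda|\le C\delta^2/U$ completes the proof. ∎

**Theorem 1 (Confinement for every gain ratio).** Suppose Assumptions 1 and 2 hold. For every $\kappa>0$, bounded $\bar d$, and admissible initial state, the solution of (1)–(3) is global. Its state, $v$, and all gains $h_i$ and $(1-\mathcal R_k^2)^{-1}$ are bounded. Moreover,
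$$|e_F(t)|<\sum_{i=1}^m\varphi_i(t)^{-1}+\phi(t)^{-1},\qquad t>0.$$

*Proof.* Let $[0,T)$ be the maximal interval and fix $t_0\in(0,T)$. On $[t_0,T)$, the radii $1/\varphi_i$ are bounded above and away from zero, and have bounded derivatives. The signal $e$ is bounded by admissibility. Lemma 1 then bounds $b$ in (9). Lemma 3, with continuity near $t_0$, bounds $\lambda$ and hence $h_i\le1+\varphi_i|\lambda_i|$.

Suppose that $e,\dots,e^{(k)}$ are bounded for some $k\le m-1$. Then $\lambda^{(k)}$, $b^{(k)}$, and $F^{(k)}$ are bounded, so (9) bounds $e^{(k+1)}$. By induction, $e$ and $\lambda$ have bounded derivatives through order $m$. Thus $\zeta_m$ is bounded, and (6) bounds $\sigma(\omega)=-v$.

The identities $e_F=z+\sum_ie_i$ and $\xi_{i,j+1}=\dot\xi_{i,j}-a_je_i-p_j\lambda_i$ now bound all states. The solution stays uniformly inside the admissible domain, so $T=\infty$. The first identity also gives the residual bound. ∎

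The argument for the plant and nominal-controller states in [1, Thm. 1] uses only boundedness of $e_F$ and $v$. It therefore extends to every $\kappa>0$.

## IV. Disturbance Estimation in Narrow Funnels

**Assumption 3.** As $t\to\infty$,
$$\varphi_i(t)^{-1}\to\delta_i:=c_i\delta\quad(1\le i\le m),\qquad \phi(t)^{-1}\to\delta_r\in(0,\delta],$$
where $c_1,\dots,c_m\in(0,1]$ are fixed.

This covers the finite and open exponential profiles of [1]. From now on, constants in estimates are independent of $\delta$, $\delta_r$, and the initial state. They may depend on the plant, the design coefficients, the $c_i$, and the disturbance.

A *steady-state solution* is a solution on $\mathbb R$, with constant profiles $1/\delta_i$ and $1/\delta_r$, that stays in a compact subset of the admissible domain. For such a solution, $F$ and $f$ denote the bounded solutions of (4).

Suppose that $t_j\to\infty$ and that the shifts $\bar d(t_j+\cdot)$ converge locally uniformly. Then, along a subsequence, the shifts of any solution converge locally uniformly to a steady-state solution, together with those of $F$ and $\hat d_F$. This follows from Theorem 1 and the Arzelà–Ascoli theorem. Indeed, the profile derivatives entering (3) tend to zero, because $\varphi_i$ converges and has bounded derivatives through order $r$. It therefore suffices to estimate steady-state solutions.

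We repeatedly use the following principle.

> **(P)** If $V(t,Y(t))$ is bounded on $\mathbb R$ and decreases at a uniformly positive rate whenever $|Y|\ge R$, then it never exceeds $\sup\{V(t,Y):t\in\mathbb R,\ |Y|\le R\}$.

Otherwise, $V$ would be unbounded in backward time.

In steady state, (P) and (7) bound $\sigma(\mathcal R_k)$ and $D\sigma(\mathcal R_k)$, $k\le m$, by constants depending only on $r$. Filter terms are convolutions on $\mathbb R$. Consequently,
$$
\begin{gathered}
|z^{(k)}|\le C\delta_r\quad(k\le m),\qquad |\chi|+|\ell|+|b|\le C\delta,\\
|\ell^{(k)}|+|b^{(k)}|\le C\Big(1+\sum_{j\le k}|e^{(j)}|\Big)\quad(1\le k\le m-1),\\
\delta_r\dot\omega=\zeta_m-\tilde\gamma\hat d_F+O(\delta_r).
\end{gathered}\tag{10}
$$

Let $E_i$ be the inverse of the map $e_i\mapsto\lambda_i$. For $l>0$,
$$E_i(l)=\delta_i\sqrt{1+\frac{\delta_i^2}{4l^2}}-\frac{\delta_i^2}{2l},\qquad
E_i'(l)=\frac{\delta_i^2}{2l^2}\Big(1-\frac{\delta_i}{\sqrt{4l^2+\delta_i^2}}\Big).\tag{11}$$
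Thus $0<\delta_i-E_i(l)\le\delta_i^2/(2l)$. The functions $E_i/\delta$ and $E_i'/\delta^2$ are smooth in $(l,\delta)$ up to $\delta=0$.

Define
$$\kappa_1=\kappa_2:=\infty,\qquad \kappa_k:=1+\sec^k(\pi/k)\quad(k\ge3).$$
This sequence is nonincreasing, because $x^{-1}\log\sec x$ is increasing on $(0,\pi/2)$.

A matrix $J$ is *diagonally stable* if $\Omega J+J^\top\Omega\succ0$ for some positive diagonal $\Omega$. We recall the secant criterion [9], including its short proof.

**Lemma 4 (Secant criterion).** If $0<\kappa<\kappa_k$, then $J_k(\kappa)$ is diagonally stable.

*Proof.* For $k=1$ or $\kappa=1$, take $\Omega=I$. Otherwise, put $\beta=|1-\kappa|^{1/k}$ and $T=\operatorname{diag}(\beta^i)$. Then $TJ_kT^{-1}=I-\beta S$, where $S$ is orthogonal and $S^k=\operatorname{sgn}(1-\kappa)I$. The symmetric part is at least $(1-\beta)I$ if $\kappa<1$, and at least $(1-\beta\cos(\pi/k))I$ if $\kappa>1$. Take $\Omega=T^2$. ∎

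Introduce
$$x_i:=\zeta_i-\tilde\gamma\bar d\quad(1\le i\le m),\qquad x_r:=\tilde\gamma(\hat d_F-\bar d),\qquad \tau_i:=\frac{\delta_i^2}{2F^2}.$$

**Lemma 5 (Second cycle).** Consider a steady-state solution with bounded Lipschitz $\bar d$ and $F\ge F_0>0$. Suppose that
$$\dot e=-J(\lambda-F\mathbf 1)+\beta,$$
where $J$ is a fixed diagonally stable matrix and
$$|\beta|\le C\eta,\qquad |\beta^{(k)}|\le C\Big(1+\sum_{j\le k}|e^{(j)}|\Big)\quad(1\le k\le m-1).$$
If $\delta\le\eta$ and $\eta$ is sufficiently small, then $|\lambda-F\mathbf 1|\le C\eta$ and $|\lambda^{(k)}|\le C$ for $k\le m-1$. Moreover,
$$\tau_i\dot x_i=-(J_rx)_i+\nu_i\quad(i\le m),\qquad \delta_r\dot\omega=-(J_rx)_r+\nu_r,\tag{12}$$
with $|\nu_i|\le C\eta(1+|x|)$ and $|\nu_r|\le C\delta_r$. The constants are independent of $\eta$.

*Proof.* Let $\Omega$ be a diagonal weight for $J$. Put $Y:=\lambda-F\mathbf 1$ and
$$V:=\sum_i\Omega_i\int_F^{\lambda_i}(l-F)E_i'(l)\,\mathrm dl.$$
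We have $|e_i-E_i(F)|\le C\delta|Y_i|$. This follows from (11) if $\lambda_i\ge F_0/2$, and from $|e_i-E_i(F)|\le2\delta$ otherwise. Hence
$$\dot V=Y^\top\Omega\dot e-\dot F\sum_i\Omega_i(e_i-E_i(F))\le-c|Y|^2+C\eta|Y|.$$
By (P) and (11), $V\le C\delta^2\eta^2$. Also $V\ge c\delta^2\min\{|Y_i|,F_0/2\}^2$ for each $i$. Therefore
$$|Y|\le C\eta,\qquad |\dot e|\le C\eta,\qquad E_i'(\lambda_i)=\tau_i(1+O(\eta)).$$

Next, let $1\le k\le m$, and suppose that the derivatives of $\lambda$ of order less than $k$ are bounded by $C$. The chain rule gives
$$
\begin{aligned}
|e_i^{(k)}|&\le C\delta^2(1+|\lambda_i^{(k)}|),\\
e_i^{(k+1)}&=E_i'(\lambda_i)\lambda_i^{(k+1)}+O(\eta)(1+|\lambda_i^{(k)}|).
\end{aligned}\tag{13}
$$
For $k\ge2$, the remainder is affine in $\lambda_i^{(k)}$, with coefficients $O(\delta^2)$. For $k=1$, it equals $(E_i''/E_i')\dot e_i\dot\lambda_i$, and $|\dot e_i|\le C\eta$.

If $k\le m-1$, differentiate the assumed equation $k$ times. Now writing $Y:=\lambda^{(k)}$, we obtain
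$$\tau_i\dot Y_i=-(JY)_i+O(1)+O(\eta)|Y|.$$
Principle (P), applied to $\sum_i\Omega_ic_i^2Y_i^2$, gives $|Y|\le C$. This proves the derivative bounds by induction.

Finally, use (13) with $k=m$. The definition of $\zeta_i$ gives
$$|\lambda_i^{(m)}|\le C(1+|x|),\qquad \dot\zeta_i=\lambda_i^{(r)}+a_1e_i^{(r)}+O(1+|x|).$$
With $\zeta_0:=e_F^{(r)}-\tilde\gamma v$, equation (5) gives $e_i^{(r)}=\zeta_{i-1}-\zeta_i$. Equations (1), (10), and (13) give
$$\zeta_0-\tilde\gamma\bar d=(1-\kappa)x_r+O(\delta)(1+|x|).$$
Combining these relations with (13), we find
$$E_i'(\lambda_i)\dot\zeta_i=-(J_rx)_i+O(\eta)(1+|x|).$$
Since $\bar d$ is Lipschitz, this proves the first part of (12). The second part is the last line of (10). ∎

**Theorem 2 (Unfiltered estimation).** Suppose Assumptions 1–3 hold and $0<\kappa<\kappa_r$. Let $\bar d$ be bounded and Lipschitz for large $t$, and assume $\liminf_{t\to\infty}|F(t)|>0$. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, every solution satisfies
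$$\limsup_{t\to\infty}|\hat d_F(t)-\bar d(t)|\le C\delta.$$

*Proof.* The closed loop is odd in the state and disturbance. It thus suffices to consider a steady-state solution with $F\ge F_0>0$. Both $J_m$ and $J_r$ are diagonally stable by Lemma 4. Since $J_m\mathbf 1=\kappa\mathbf e_1$, equations (9) and (10) allow Lemma 5 with $J=J_m$, $\beta=b$, and $\eta=\delta$.

Let $\Omega$ be a diagonal weight for $J_r$, and put $\omega^*:=\sigma^{-1}(\bar d)$. Define
$$V:=\frac12\sum_{i\le m}\Omega_i\tau_ix_i^2+\Omega_r\delta_r\tilde\gamma\int_{\omega^*}^{\omega}(\sigma(q)-\bar d)\,\mathrm dq.$$
We have $\dot\tau_i=O(\delta^2)$ and $|\omega-\omega^*|\le|x_r|/\tilde\gamma$. For small $\delta$, (12) therefore gives
$$\dot V\le-c|x|^2+C\delta|x|.$$
By (P), $V\le C(\delta^2+\delta_r)\delta^2$.

If $\delta_r\ge\delta^2$, the integral term and $\sigma'\ge1$ give $|\omega-\omega^*|\le C\delta$.

If $\delta_r<\delta^2$, the quadratic terms give $|x_m|\le C\delta$. Then
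$$\delta_rD(\omega-\omega^*)=-\tilde\gamma\big(\sigma(\omega)-\sigma(\omega^*)\big)+O(\delta),$$
and (P) again gives $|\omega-\omega^*|\le C\delta$.

Since $\omega^*$ is uniformly separated from $\pm1$, both cases yield $|\sigma(\omega)-\bar d|\le C\delta$. ∎

**Remark 2 (The implicit $Q$-filter).** Freeze the coefficients in (12), omit $\nu$, and linearize the last equation. The characteristic polynomial is
$$\prod_{i=1}^r(\tau_is+1)+\kappa-1,\qquad \tau_r:=\frac{\delta_r}{\tilde\gamma\sigma'(\omega^*)}.$$
This is the fast polynomial [2] of a conventional DOB with $Q(s)=\prod_i(\tau_is+1)^{-1}$. The number $\kappa_r$ is the gain margin of the binomial filter, in which all $\tau_i$ agree. Here, however, the bandwidths $1/\tau_i$, $i\le m$, are proportional to $F^2$. This explains the hypothesis on $F$.

**Theorem 3 (Sharpness of the threshold).** Suppose Assumption 1 holds with $r\ge3$. Fix coefficients as in Assumption 2 with $\kappa>\kappa_r$, and let $\bar d\ne0$ be constant. There are $\rho>1$ and $c_r,\eta,\delta_0>0$ with the following property. For $\delta\le\delta_0$ and the constant profiles
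$$\varphi_1=\frac1\delta,\qquad \varphi_i=\frac\rho\delta\quad(2\le i\le m),\qquad \phi=\frac1{c_r\delta^2},$$
Lebesgue-almost every admissible initial state of (1)–(3) gives
$$\limsup_{t\to\infty}|\hat d_F(t)-\bar d|\ge\eta.$$

*Proof.* By symmetry, assume $\bar d>0$. Take $F=\tilde\gamma\bar d/p(0)$ and $c_r:=\tilde\gamma\sigma'(\omega^*)/(2F^2)$. Define
$$A:=-2F^2\operatorname{diag}(1,\rho^2,\dots,\rho^2,1)J_r.$$
For $\rho=1$, this matrix has the eigenvalue
$$2F^2\big(-1+(\kappa-1)^{1/r}e^{\mathrm i\pi/r}\big),$$
whose real part is positive because $\kappa>\kappa_r$. Fix $\rho>1$ so that $A$ retains an eigenvalue with positive real part.

We first locate the solutions whose asymptotic error is less than a small $\eta\ge\delta$. Their steady-state limits satisfy $|\hat d_F-\bar d|\le\eta$. Hence $f-F$ and its first $m$ derivatives are $O(\eta)$. By (8), Lemma 5 applies with
$$J=J_m(1),\qquad \beta=(1-\kappa)(f-F)\mathbf e_1+\ell.$$
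Put $x_0:=(1-\kappa)x_r$, so $\|x_0\|\le C\eta$. Applying (P) to each scalar equation in (12) gives
$$\|x_i\|\le\|x_{i-1}\|+C\eta(1+\|x\|),\qquad i\le m.$$
Thus $\|x\|\le C\eta$.

After enlarging $C$, each such solution eventually remains in the set $\mathcal B$ defined by
$$|x_i|,\ |\lambda_i-F|\le C\eta,\qquad |\lambda_i^{(j)}|,\ |\sigma(\mathcal R_k)|,\ |\chi/\delta|\le C,$$
where $1\le j\le m-1$ and $1\le k\le m$. The constant $C$ is independent of $\eta$ and $\delta$.

Let $X$ collect $\lambda_i,\dots,\lambda_i^{(m-1)}$ for all $i$, together with $\mathcal R_1,\dots,\mathcal R_m$ and $\chi/\delta$. Then $(X,x)$ is a smooth coordinate system near $\mathcal B$. Indeed, $\zeta_i$ is affine in $\lambda_i^{(m)}$ with coefficient $1+a_1E_i'(\lambda_i)\ne0$. Equations (3) and (11) therefore recover the derivatives of $z$ and $e$ through order $m$, and (2) recovers the FPC states. In these coordinates, $\mathcal B$ is compact and convex.

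By (11), $e_i/\delta$ and $e_i^{(k)}/\delta^2$, $1\le k\le m$, are smooth functions of $(X,x,\delta)$ up to $\delta=0$. The calculation leading to (12), together with (1) and (7), gives
$$\dot X=\Psi(X,x,\delta),\qquad \delta^2\dot x=-K(X,x)J_rx+\delta\,\Xi(X,x,\delta).$$
Here $\Psi$ and $\Xi$ are smooth up to $\delta=0$, and
$$K=\operatorname{diag}\big(2\lambda_1^2/c_1^2,\dots,2\lambda_m^2/c_m^2,\ \tilde\gamma\sigma'(\omega)/c_r\big).$$
Thus the difference $(\tilde X,\tilde x)$ of two solutions in $\mathcal B$ satisfies
$$|D\tilde X|\le C|(\tilde X,\tilde x)|,\qquad |\delta^2D\tilde x-A\tilde x|\le C\eta|(\tilde X,\tilde x)|.$$

Choose $\mu>0$ so that $A-\mu I$ has no imaginary eigenvalue and has an eigenvalue with positive real part. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $H$ and a vector $x_+$ with
$$(A-\mu I)^\top H+H(A-\mu I)\succeq I,\qquad x_+^\top Hx_+>0.$$
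For sufficiently small $\eta$, the function $V:=\tilde x^\top H\tilde x-|\tilde X|^2$ obeys
$$\delta^2\dot V\ge2\mu V+|\tilde x|^2+2\mu|\tilde X|^2-C\eta|(\tilde X,\tilde x)|^2\ge2\mu V.$$
Two solutions that remain in $\mathcal B$ must therefore have $V\le0$.

Let $\mathcal Z$ be the closed set of states whose forward orbits remain in $\mathcal B$. It meets each line parallel to $(0,x_+)$ at most once, so it is null by Fubini's theorem. The time-$j$ flow maps are local diffeomorphisms. Hence the union of the preimages of $\mathcal Z$ over integers $j\ge0$ is also null. This union contains every initial state with asymptotic error less than $\eta$. ∎

Theorem 3 shows that $\kappa_r$ cannot be increased in Theorem 2. We do not settle $\kappa=\kappa_r$. Nor do we determine the threshold for a narrower family of radii, such as $\delta_r$ proportional to $\delta$.

## V. Recurrent Peaking and Its Removal

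The hypothesis on $F$ in Theorem 2 cannot be omitted, even when the gain is known exactly.

**Theorem 4 (Exact order of recurrent peaks).** Suppose Assumptions 1–3 hold, with any $\kappa>0$. Let $\bar d(t)-d_p(t)\to0$, where $d_p$ is continuous and $T$-periodic. Assume that the periodic solution of $p(D)F=\tilde\gamma d_p$ has a simple zero at $t_*$. There are $c,C,L_0,\delta_0>0$ such that, for $\delta\le\delta_0$, every solution satisfies
$$c\,\delta^{3/2-r}\le\max_{|t-t_*-jT|\le L_0\sqrt\delta}|\hat d_F(t)|\le C\,\delta^{3/2-r}$$
for all sufficiently large integers $j$. In particular, this holds for every nonzero sinusoid $d_p$.

*Proof.* By the limiting argument in Section IV, it suffices to treat a steady-state solution driven by $d_p$. Assume $t_*=0$ and, by symmetry, $\dot F(0)>0$. Put
$$\varepsilon:=\sqrt\delta,\qquad \lambda_0:=\kappa F+(1-\kappa)\lambda_m.$$
Equations (8)–(10) read
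$$\dot e_i=\lambda_{i-1}-\lambda_i+O(\delta),\qquad f=\lambda_m+O(\delta).\tag{14}$$

Summation gives $D\sum_ie_i=\kappa(F-\lambda_m)+O(\delta)$. For fixed $L$ and small $\delta$, the mean of $\lambda_m$ over $[0,L\varepsilon]$ is therefore at least
$$\varepsilon\Big(\frac{\dot F(0)L}{4}-\frac{2m+1}{\kappa L}\Big).$$
Fix $L$ so that this exceeds $\varepsilon$. Likewise, the mean over $[-L\varepsilon,0]$ is less than $-\varepsilon$.

Write $I_k:=[-kL\varepsilon,kL\varepsilon]$ and set $L_0=2L$. On $I_4$, $F$ is increasing and $|F|\le C\varepsilon$. Lemma 3 gives
$$|\lambda|+|\dot e|+|f|\le C\varepsilon\quad\text{on }I_3.\tag{15}$$

*Upper bound.* By (15), $h_i\le C/\varepsilon$ on $I_3$. Since $\lambda_i=\delta_i\sigma(e_i/\delta_i)$, its $j$th derivative with respect to $e_i$ is bounded by
$$C\delta^{1-j}h_i^{j+1}\le C\varepsilon^{1-3j}.$$
Suppose that $|e^{(j)}|\le C\varepsilon^{3-2j}$ for $1\le j\le k$, as holds for $k=1$. The chain rule gives $|\lambda^{(k)}|\le C\varepsilon^{1-2k}$. If $k<m$, equations (9) and (10) give the same bound for $e^{(k+1)}$, continuing the induction. Consequently,
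$$|\zeta_m|\le C\varepsilon^{1-2m}=C\delta^{3/2-r}\quad\text{on }I_3.$$
By (10), $|\omega|$ decreases at rate at least $1/\delta_r$ whenever $|\hat d_F|$ exceeds a suitable multiple of $\delta^{3/2-r}$. If this occurred in $I_2$, then $|\omega|$ would exceed one within backward time $\delta_r<L\varepsilon$. This proves the upper bound.

*Crossing of the last funnel.* Let $\theta\in(0,1]$, to be fixed below. Starting from a time in $[-L\varepsilon,0]$ with $\lambda_m<0$, let $t_2\le L\varepsilon$ be the first time with $\lambda_m=\theta\varepsilon$. Let $t_0$ be the last preceding zero of $e_m$. Then
$$0\le\lambda_m\le\theta\varepsilon\quad\text{on }[t_0,t_2].$$
For small $\delta$, (11) gives $e_m(t_2)>\delta_m/2$. The mean value theorem provides $s_{m-1}\in(t_0,t_2)$ with
$$\delta_m/4\le e_m(s_{m-1})\le\delta_m/2,\qquad \dot e_m(s_{m-1})\ge\frac{\delta_m}{8L\varepsilon}.$$
By (14) and (15),
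$$\lambda_{m-1}(s_{m-1})\ge c\varepsilon,\qquad s_{m-1}-t_0\ge c\varepsilon,$$
with $c$ independent of $\theta$.

We trace this lower bound back through the cascade. Suppose that $i\ge1$ and $\lambda_i(s)\ge\alpha\varepsilon$, for a fixed $\alpha>0$. Then $\lambda_{i-1}\ge\alpha\varepsilon/2$ somewhere in $[s-\delta^{3/4},s]$. Otherwise, (14) would make $e_i$ increase in backward time at rate at least $\alpha\varepsilon/4$ throughout that interval. The increase would be at least $\alpha\delta^{5/4}/4$, whereas (11) gives $\delta_i-e_i(s)\le C\delta^{3/2}$.

Iteration gives times $t_0\le s_0\le\dots\le s_{m-1}$ with
$$\lambda_i(s_i)\ge c_0\varepsilon,$$
where $c_0>0$ is independent of $\theta$. Now fix $\theta$ so that $\theta\le c_0/8$ and $|1-\kappa|\theta\le c_0/4$.

Since $F$ increases, $\lambda_0\ge3c_0\varepsilon/4$ on $[s_0,t_2]$. By (14), $\lambda_i$ increases whenever $\lambda_i<\lambda_{i-1}-C\delta$. Induction therefore gives
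$$\lambda_i\ge3c_0\varepsilon/4-iC\delta\quad\text{on }[s_i,t_2],\qquad i\le m-1.$$
In particular, $\dot e_m\ge c_0\varepsilon/2$ on $[s_{m-1},t_2]$.

*Lower bound.* Since $\lambda_m(s_{m-1})=O(\delta)$, there is $t_1\in(s_{m-1},t_2)$ with $\lambda_m(t_1)=\theta\varepsilon/2$. By (11),
$$e_m(t_2)-e_m(t_1)\le\frac{\delta_m^2}{\theta\varepsilon}.$$
Hence $t_2-t_1\le C\delta$. By (14), $|\dot f|\ge c\varepsilon/\delta$ at some point of $[t_1,t_2]$.

Let $I\subset I_2$ be an interval of length $N\delta$ containing that point. The Landau–Kolmogorov inequality on an interval states that
$$(N\delta)^k\|f^{(k)}\|_I\le C_m\big(\|f\|_I+(N\delta)^m\|f^{(m)}\|_I\big),\qquad 0\le k\le m,$$
with $C_m$ depending only on $m$. For $k=1$, the left side is at least $cN\varepsilon$, while $\|f\|_I\le C\varepsilon$. A sufficiently large fixed $N$ therefore gives
$$(N\delta)^m\|f^{(m)}\|_I\ge\varepsilon.$$
The same inequality then gives $\|f^{(k)}\|_I\le C\delta^{m-k}\|f^{(m)}\|_I$ for $k<m$. For small $\delta$, we conclude from (4) that
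$$\tilde\gamma\|\hat d_F\|_I=\|p(D)f\|_I\ge\tfrac12\|f^{(m)}\|_I\ge c\,\varepsilon\delta^{-m}=c\,\delta^{3/2-r}.\qquad∎$$

Theorem 4 depends only on the final radii, so it includes the open funnels of [1]. It also shows that the weighting filter in the estimation bound of [1] cannot be omitted.

The zero crossings can be prevented by preloading the observer, much as a gear train is preloaded against backlash.

**Corollary 1 (Removal by a constant bias).** Suppose Assumptions 1–3 hold, $0<\kappa<\kappa_r$, and $\bar d$ is bounded and Lipschitz for large $t$. Apply $u=u_c+v+v_0$, leaving (2) and (3) unchanged, where the constant $v_0$ satisfies
$$|v_0|>p(0)\,\|1/p\|_{\mathcal L_1}\limsup_{t\to\infty}|\bar d(t)|.$$
Here $\|1/p\|_{\mathcal L_1}$ is the integral of the absolute impulse response. For all sufficiently small $\delta$, the total correction $v+v_0$ satisfies
$$\limsup_{t\to\infty}|v(t)+v_0+\bar d(t)|\le C\delta.$$

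*Proof.* The bias replaces $\bar d$ by $\bar d+v_0$ in (1). The corresponding filtered disturbance satisfies
$$\liminf_{t\to\infty}|F(t)|\ge\tilde\gamma\Big(\frac{|v_0|}{p(0)}-\|1/p\|_{\mathcal L_1}\limsup_{t\to\infty}|\bar d(t)|\Big)>0.$$
Apply Theorem 2. ∎

If the disturbance bound used to choose $v_0$ is wrong, Theorem 1 still guarantees confinement. Corollary 1 removes the recurrent peaks, but does not bound the initial transient uniformly in $\delta$.

## VI. Evaluation of the Bounds

Table I evaluates the formulas above. Its first row gives upper bounds on the mismatch permitted in [1] and [5].

**Table I. Gain ranges and peak orders**

| $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Earlier confinement: bound on $\lvert\kappa-1\rvert$ | none | $1/7$ | $1/15$ | $1/31$ | $1/63$ |
| Confinement, Theorem 1 | all $\kappa>0$ | all $\kappa>0$ | all $\kappa>0$ | all $\kappa>0$ | all $\kappa>0$ |
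| Estimation threshold $\kappa_r$ | $\infty$ | $9$ | $5$ | $3.885$ | $3.370$ |
| Recurrent peak order | $\delta^{-1/2}$ | $\delta^{-3/2}$ | $\delta^{-5/2}$ | $\delta^{-7/2}$ | $\delta^{-9/2}$ |

Since $\kappa_r>2$ for every $r$, an upper bound $\gamma\le\overline\gamma$ suffices to meet the gain condition of Theorem 2. One may choose any $\tilde\gamma\ge\overline\gamma/2$, without knowing a positive lower bound on $\gamma$.
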